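# RELAXATION ALONG TANGENT FIELDS FOR AUTONOMOUS INTEGRAL FUNCTIONALS WITH BOREL INTEGRAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L:\mathbb R^N\times\mathbb R^N\to[0,+\infty)$ be Borel and bounded on compact sets, and let $F(y)=\int_a^bL(y,y')\,dt$. When $L(x,\xi)$ is discontinuous in $x$, passing to the bipolar may lower the infimum of $F$ for prescribed end points. We prove that the infimum is always preserved if the bipolar of $L(x,\cdot)$ is taken along a suitable subspace $W(x)$. The Borel field $W$ depends only on $L$ and is tangent to every absolutely continuous curve. No continuity or coercivity is needed. Moreover, the lower semicontinuous envelope of $F$ for uniform convergence has an integrand that is convex in $\xi$ at *every* point $x$. Both results follow from a structure theorem for the analytic sets of positions and velocities that all curves avoid at almost every time. Under Cellina's growth condition, we deduce that minimizers have bounded velocity outside a fixed null set of positions, and we show that they need not be Lipschitz.

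**Mathematics Subject Classification.** 49J45, 49N60, 28A75.

*Keywords and phrases.* Relaxation, bipolar, discontinuous, non-coercive, tangent field, Lipschitz regularity.

## 1. INTRODUCTION

This paper concerns the problem

$$\inf\Big\{F(y)=\int_a^bL(y(t),y'(t))\,dt:\ y\in AC([a,b],\mathbb R^N),\ y(a)=A,\ y(b)=B\Big\}\tag{$P$}$$

and its counterpart for the functional $F^{**}$, whose integrand is the bipolar $L^{**}$ of $\xi\mapsto L(x,\xi)$. The equality $\inf F=\inf F^{**}$ is classical for continuous superlinear integrands, and Cellina [8] extended it to continuous integrands of slow growth. Mariconda and Treu [14] proved it when $L$ is bounded on compact sets, has conical growth and is continuous in $x$ alone. Related results for scalar multiple integrals, again with continuity in the state, are due to Bertin [6] and to Bertin and Huguet [7].

Example 3.7 of [14] shows that the equality may fail if $L$ is discontinuous in $x$ at a single point. There the bipolar lowers the cost of resting at the origin by mixing non-zero velocities. No curve can have these velocities for a positive time while staying at the origin. We ask whether this is the only obstruction: *if the velocities that curves cannot use are discarded, does convexification give the correct infimum for a general Borel integrand?*

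We answer in the affirmative for every non-negative Borel $L$ that is bounded on compact sets. Call *tangent field* a Borel field of linear subspaces $W(x)$ such that every curve satisfies $y'(t)\in W(y(t))$ for a.e. $t$. Such a field equals $\mathbb R^N$ outside a null set. Let $L^W(x,\cdot)$ be the bipolar of the restriction of $L(x,\cdot)$ to $W(x)$, and let $F^W$ be the corresponding functional. Theorem 4.1 provides a tangent field $W$, depending only on $L$, such that

$$\inf F=\inf F^W\qquad\text{for all }a,b,A,B.$$

The field is not explicit in general, and no smaller class of fields would suffice (Example 4.5).

The same theorem represents the lower semicontinuous envelope of $F$. The closest earlier result is that of Amar, Bellettini and Venturini [3]. Under the bounds $d|\xi|^p\le L\le D(1+|\xi|^p)$, with $d>0$ and $p>1$, they obtain an integrand that is convex in $\xi$ for *almost every* $x$; see also [9, Rem. 3.5]. This gives no convexity along a prescribed curve, whose image is a null set when $N\ge2$. We obtain convexity at every $x$, and we need neither growth bound.

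The main tool is Theorem 3.1: an analytic subset of $\mathbb R^N\times\mathbb R^N$ that every pair $(y,y')$ avoids almost everywhere is disjoint from a tangent field. Tangent fields are a version of the weak tangent fields of Alberti, Csörnyei and Preiss [1]. The decomposability bundle of Alberti and Marchese [2] describes the directions available to curves almost everywhere with respect to a given measure. Here we need a conclusion at every point, since even one point can change the infimum. A related result on purely unrectifiable Borel sets has been announced by Máthé (see [13]); we do not use it.

In the last section we turn to the minimizers. By [14, Th. 4.3] they are Lipschitz when $L$ is continuous in $x$ and $L^{**}$ satisfies Cellina's condition (GA). Without continuity, we prove that their velocity is essentially bounded outside a fixed null set of positions. We then show that this set cannot be ignored, even for a lower semicontinuous integrand in the plane.

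## 2. NOTATION AND PRELIMINARY RESULTS

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\mathbb B(x,r)$ for an open ball and $\chi_E$ for a characteristic function. A *curve* is an absolutely continuous function on a compact interval. The section of $S\subset\mathbb R^N\times\mathbb R^N$ at $x$ is $S(x)=\{\xi:(x,\xi)\in S\}$.

A set is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets and their projections are analytic. The preimage of an analytic set under a Borel map is analytic, hence Lebesgue measurable [12].

**Standing assumption (H).** The function $L:\mathbb R^N\times\mathbb R^N\to[0,+\infty)$ is Borel and bounded on compact sets.

An integrand bounded below by a fixed affine function of $\xi$ reduces to the non-negative case by subtracting that function.

**Definition 2.1.** A set $S\subset\mathbb R^N\times\mathbb R^N$ is *invisible* if every curve $y$ satisfies $(y(t),y'(t))\notin S$ for a.e. $t$. A *tangent field* in $\mathbb R^N$ is a Borel set $W\subset\mathbb R^N\times\mathbb R^N$ whose sections are linear subspaces and whose complement is invisible. We put $Z_W=\{x:W(x)\ne\mathbb R^N\}$.

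For instance, given a $C^1$ submanifold $\Sigma$, one may take $W(x)=T_x\Sigma$ on $\Sigma$ and $W(x)=\mathbb R^N$ elsewhere.

**Lemma 2.2.** *Assume that $(z,z')\notin S$ a.e. for every $C^1$ curve $z$. Then $(y,y')\notin S$ a.e. for every function $y:[a,b]\to\mathbb R^N$ of bounded variation. In particular, $S$ is invisible.*

*Proof.* The function $y$ is differentiable a.e. By the Lusin–Whitney theorem [11, 3.1.16], it agrees with a $C^1$ function $z$ outside a set of arbitrarily small measure. Moreover $y'=z'$ a.e. on $\{y=z\}$. $\square$

**Proposition 2.3.** *A countable intersection of tangent fields is a tangent field. If $W$ is a tangent field, then $Z_W$ is a Borel null set, and the orthogonal projection $\pi_x$ onto $W(x)$ is a Borel function of $x$.*

*Proof.* The first claim is immediate. If $e_1,\dots,e_N$ is the canonical basis, $Z_W$ is the union of the Borel sets $\{x:(x,e_i)\notin W\}$. The $i$-th set meets each line parallel to $e_i$ in zero length, so it is null by Fubini's theorem.

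A Borel set with compact sections has a Borel projection [12, Th. 18.18]. Hence $x\mapsto\operatorname{dist}(\xi,W(x))$ is Borel for each $\xi$. The last claim follows by polarizing $\pi_x\xi\cdot\xi=|\xi|^2-\operatorname{dist}(\xi,W(x))^2$. $\square$

The *bipolar of $L$ along $W$* is

$$L^W(x,\xi)=\inf\Big\{\sum_{i=0}^{N}\lambda_iL(x,\xi_i):\ \xi_i\in W(x),\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i\xi_i=\xi\Big\}.$$

On $W(x)$ this is the largest convex minorant of $L(x,\cdot)$, and outside $W(x)$ it is $+\infty$. Thus $L^W(x,\cdot)=L^{**}(x,\cdot)$ for $x\notin Z_W$. The sets $\{L^W<c\}$ are analytic, so $F^W(y)=\int_a^bL^W(y,y')\,dt$ is well defined, and $F^{**}\le F^W\le F$.

## 3. INVISIBLE SETS

**Theorem 3.1.** *An analytic subset of $\mathbb R^N\times\mathbb R^N$ is invisible if and only if it is disjoint from some tangent field.*

Let $\mathcal J$ be the family of all sets, analytic or not, that are disjoint from some tangent field. Its members are invisible, and it is closed under subsets and countable unions.

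We first outline the proof. Lemma 3.2 builds a tangent field from small Lipschitz functions that increase in a fixed direction. Lemma 3.3 deduces a density property: at all points of a set $S$, except for a member of $\mathcal J$, there are short segments that can be perturbed so as to run mostly in any neighbourhood of $S$. Lemma 3.4 replaces such a segment by shorter ones with a better approximation. If $S$ is analytic and $S\notin\mathcal J$, iteration produces a curve that meets $S$ for a positive time.

The function $g$ in the proof of Lemma 3.3 is a variant of the width functions of [1]. The combination of a density property with a parametrization by $\mathbb N^{\mathbb N}$ is modelled on Choquet's capacitability theorem, as used by Vovk [16].

**Lemma 3.2.** *Let $Z\subset\mathbb R^N$ be Borel, $e\in\mathbb R^N$ and $0<\delta\le1$. Assume that for every $\varepsilon>0$ there are an open set $G\supset Z$ and a $1$-Lipschitz function $g:\mathbb R^N\to\mathbb R$ with $|g|\le\varepsilon$ and $\nabla g\cdot e\ge\delta$ a.e. in $G$. Then $Z\times\mathbb B(e,\delta/8)\in\mathcal J$.*

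*Proof. Step 1.* Let $\rho:\mathbb R^N\to[0,1]$ be $1$-Lipschitz and positive on $Z$. We claim that there are an open set $G\supset Z$ and a $2$-Lipschitz function $f$ on $\mathbb R^N$ such that

$$|f|\le\rho,\qquad f\in C^1(G),\qquad\nabla f\cdot e\ge\delta/2\ \text{ in }G.\tag{3.1}$$

Put $\eta=\delta/(4+4|e|)$. We use the following gluing twice. Let $\omega\ge0$ be continuous on $\mathbb R^N$. Let $(\varphi_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $\Omega=\{\omega>0\}$, with compact supports $K_i\subset\Omega$. Suppose that $u$ and the $u_i$ are $c$-Lipschitz on $\mathbb R^N$ and that

$$|u_i-u|\le\min\Big\{\min_{K_i}\omega,\ \frac{2^{-i}\eta}{1+\|\nabla\varphi_i\|_\infty}\Big\}\quad\text{on }K_i.$$

Set $v=\sum_i\varphi_iu_i$ in $\Omega$ and $v=u$ elsewhere. Then $|v-u|\le\omega$, so $v$ is continuous. Since $\sum_i\nabla\varphi_i=0$, we have $|\nabla v-\sum_i\varphi_i\nabla u_i|\le\eta$ a.e. in $\Omega$. It follows that $v$ is $(c+\eta)$-Lipschitz on $\mathbb R^N$.

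First take $u=0$ and $\omega=\rho/2$. Let the $u_i$ be sufficiently small functions given by the hypothesis, with open sets $G_i\supset Z$. The set $G=\Omega\setminus\bigcup_i(K_i\setminus G_i)$ is open and contains $Z$, and $\nabla v\cdot e\ge\delta-\eta|e|$ a.e. in $G$.

Next take $u=v$ and $\omega=\min\{\rho/2,\operatorname{dist}(\cdot,\mathbb R^N\setminus G)\}$. Let the $u_i$ be mollifications of $v$ with sufficiently small radii. The resulting function $f$ is $(1+2\eta)$-Lipschitz and smooth in $G$, where $\nabla f\cdot e\ge\delta-2\eta|e|$. This proves (3.1).

*Step 2.* Put $\rho_0=1$. Given $\rho_{k-1}$, let $f_k$ and $G_k$ satisfy (3.1) with $\rho=\rho_{k-1}/k$. Let $r_k(x)$ be the supremum of the $r\in(0,1]$ such that $\mathbb B(x,r)\subset G_k$ and $\nabla f_k$ oscillates by at most $1/k$ on $\mathbb B(x,r)$, with $\sup\emptyset=0$. Then $r_k$ is $1$-Lipschitz and positive on $Z$, and so is $\rho_k=\frac12\min\{\rho_{k-1},r_k\}$. Define

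$$W(x)=\Big\{\xi:\ \lim_{n\to\infty}\frac1n\sum_{k=1}^n\nabla f_k(x)\cdot\xi=0\Big\}\quad(x\in Z),\qquad W(x)=\mathbb R^N\quad(x\notin Z).$$

The set $W$ is Borel and has linear sections. If $x\in Z$ and $|\xi-e|<\delta/8$, then $\nabla f_k(x)\cdot\xi\ge\delta/4$ for all $k$, so $\xi\notin W(x)$. It remains to show that the complement of $W$ is invisible.

*Step 3.* By Lemma 2.2 and an affine change of time, it suffices to consider a $C^1$ curve $y$ on $[0,1]$ with $|y'|\le1$. Let $\mathcal P_k$ be the family of maximal half-open dyadic intervals $I\subset[0,1)$ such that $|I|\le\inf_I\rho_k\circ y$. These intervals are disjoint, and each lies in a member of $\mathcal P_{k-1}$. If $t\in[0,1)$ and $y(t)\in Z$, then $t$ belongs to an interval $I_k(t)\in\mathcal P_k$ with

$$\tfrac14\rho_k(y(t))\le|I_k(t)|\le\rho_k(y(t))\le2^{-k}.\tag{3.2}$$

Let $\Pi_k$ be the operator on $L^2(0,1)$ that averages a function on each member of $\mathcal P_k$ and leaves it unchanged elsewhere. The $\Pi_k$ are orthogonal projections with increasing ranges. Put

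$$X_k=(f_k\circ y)',\qquad Y_k=\Pi_kX_k-\Pi_{k-1}X_k.$$

The $Y_k$ are pairwise orthogonal and $|Y_k|\le4$, so $\|n^{-1}\sum_{k\le n}Y_k\|_2^2\le16/n$. These averages therefore tend to $0$ a.e. along the squares $n=m^2$. As the $Y_k$ are uniformly bounded, the whole sequence of averages tends to $0$ a.e.

Suppose that $y(t)\in Z$. At the end points of $I_{k-1}(t)$ we have $|f_k\circ y|\le2\rho_{k-1}(y(t))/k$. Hence (3.2) gives $|\Pi_{k-1}X_k(t)|\le16/k$. By the choice of $\rho_k$,

$$|\Pi_kX_k(t)-\nabla f_k(y(t))\cdot y'(t)|\le\frac1k+2\operatorname*{osc}_{I_k(t)}y'\longrightarrow0.$$

Thus $Y_k(t)-\nabla f_k(y(t))\cdot y'(t)\to0$. Consequently $y'(t)\in W(y(t))$ for a.e. $t$. $\square$

For an open set $U\subset\mathbb R^N\times\mathbb R^N$ and a curve $\gamma$ on $[0,r]$, put

$$c_U(\gamma;x,\xi)=|\gamma(0)-x|+\int_0^r\big(|\gamma'-\xi|+\chi_{U^c}(\gamma,\gamma')\big)\,dt.$$

For an arbitrary set $S\subset\mathbb R^N\times\mathbb R^N$, define

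$$D(S;x,\xi,r)=\frac1r\ \sup_U\ \inf_\gamma\ c_U(\gamma;x,\xi),$$

where $U$ ranges over the open sets with $S\setminus U\in\mathcal J$, and $\gamma$ over the curves on $[0,r]$. The choice $\gamma(t)=x+t\xi$ shows that $0\le D\le1$.

**Lemma 3.3.** *For every set $S$, the points $(x,\xi)\in S$ such that $\liminf_{r\to0}D(S;x,\xi,r)>0$ form a member of $\mathcal J$.*

*Proof.* These points are covered by countably many bounded sets $S'\subset S$ of the following kind: for some $e\in\mathbb R^N$, $\delta\in(0,1/5)$ and $r_0>0$,

$$|\xi-e|<\delta/8\quad\text{and}\quad D(S;x,\xi,r)>5\delta\qquad\text{for all }(x,\xi)\in S',\ 0<r\le r_0.$$

It suffices to prove that $S'\in\mathcal J$.

Fix $r\le r_0$. Choose finitely many $(x_i,\xi_i)\in S'$ such that $\Omega=\bigcup_i\mathbb B(x_i,\delta r)$ contains the projection of $S'$ on the first factor. For each $i$ choose an open set $U_i$ with $S\setminus U_i\in\mathcal J$ and $c_{U_i}(\gamma;x_i,\xi_i)>5\delta r$ for all curves $\gamma$ on $[0,r]$. Put

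$$U_r=\big(\Omega\times\mathbb B(e,\delta)\big)\cap\bigcap_iU_i,\qquad\ell(x,\xi)=|\xi-e|+\chi_{U_r^c}(x,\xi).$$

Then $S'\setminus U_r\in\mathcal J$. If $\gamma(0)\in\overline\Omega$, comparison with a suitable $(x_i,\xi_i)$ gives $\int_0^r\ell(\gamma,\gamma')\,dt\ge3\delta r$. If $x\notin\overline\Omega$, then $\ell(x,\xi)\ge1>3\delta$.

It follows that every curve $\gamma$ on any interval $[0,T]$ satisfies

$$\int_0^T\big(3\delta-\ell(\gamma,\gamma')\big)\,dt\le r.\tag{3.3}$$

Indeed, mark an interval of length $r$ starting at the first time when $\gamma\in\overline\Omega$, and repeat from the end of that interval. The complete marked intervals and the unmarked times give non-positive contributions. There is at most one incomplete interval, and it contributes at most $3\delta r$.

Let $g(x)$ be the supremum of the left side of (3.3) over all $T\ge0$ and all curves with $\gamma(T)=x$. Then $0\le g\le r$. Appending a segment from $x$ to $x'$ of duration $h$, and letting $h\to0$, gives $g(x')\ge g(x)-|x'-x|$. So $g$ is $1$-Lipschitz.

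If $(x,\xi)\in U_r$, appending a short segment of velocity $\xi$ gives $g(x+h\xi)\ge g(x)+2\delta h$. Therefore $g(x+he)\ge g(x)+\delta h$ for small $h>0$. Hence $\nabla g\cdot e\ge\delta$ a.e. in the open set $G_r=\{x:U_r(x)\ne\emptyset\}$.

Lemma 3.2 now applies to $Z=\bigcap_{j\ge1}G_{r_0/j}$. Since

$$S'\subset\big(Z\times\mathbb B(e,\delta/8)\big)\cup\bigcup_j\big(S'\setminus U_{r_0/j}\big),$$

we conclude that $S'\in\mathcal J$. $\square$

A *segment* is a map $\sigma(t)=x+(t-s)\xi$ on an interval $[s,s+r)$. We call it *$\delta$-adapted to $S$* if

$$(x,\xi)\in S,\qquad r\le\delta,\qquad D(S;x,\xi,r)<\delta^2.$$

Below, $\operatorname{Var}$ denotes the total variation on $\mathbb R$.

**Lemma 3.4.** *Let $S=\bigcup_{n\in\mathbb N}S_n$, $0<\delta<1/2$ and $\delta'>0$. Let $\sigma$ be a segment on $I$ that is $\delta$-adapted to $S$. Then there are a function $w:\mathbb R\to\mathbb R^N$, vanishing outside $I$, and finitely many disjoint half-open intervals $I_i\subset I$ such that*

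$$\operatorname{Var}w\le10\delta|I|,\qquad\sum_i|I_i|\ge(1-2\delta)|I|,$$

*and each restriction $(\sigma+w)|_{I_i}$ is a segment $\delta'$-adapted to some $S_n$.*

*Proof.* Assume that $I=[0,r)$ and $\sigma(t)=x+t\xi$. Apply Lemma 3.3 to each $S_n$. For every $(x',\xi')\in S$ outside a member of $\mathcal J$, we find $n$ and $r'\le\min\{\delta',\delta r\}$ such that

$$(x',\xi')\in S_n,\qquad D(S_n;x',\xi',r')<(\delta')^2.$$

Let $U$ be the union of the corresponding boxes $\mathbb B(x',\delta r')\times\mathbb B(\xi',\delta)$. As $S\setminus U\in\mathcal J$, there is a curve $\gamma$ on $[0,r]$ with $c_U(\gamma;x,\xi)<\delta^2r$.

By the inequality of Chebyshev and the theorem of Lusin, there is a compact set $K\subset[0,r)$, with $|K|>(1-\delta)r$, on which $\gamma'$ is continuous, $(\gamma,\gamma')\in U$ and $|\gamma'-\xi|<\delta$. Finitely many of the boxes cover the image of $K$ under $(\gamma,\gamma')$.

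Put $t_1=\min K$. Given $t_i$, choose one of these finitely many boxes containing $(\gamma(t_i),\gamma'(t_i))$, and let $(x_i,\xi_i,r_i)$ be its data. Put $I_i=[t_i,t_i+r_i)$, and let $t_{i+1}$ be the first point of $K$ with $t_{i+1}\ge t_i+r_i$. After finitely many steps the $I_i$ cover $K$. Discard the last one if it is not contained in $I$. The remaining intervals have total length at least $(1-2\delta)r$.

Set $\sigma_i(t)=x_i+(t-t_i)\xi_i$ and

$$w=(\gamma-\sigma)\chi_I+\sum_i(\sigma_i-\gamma)\chi_{I_i}.$$

Then $\sigma+w=\sigma_i$ on $I_i$. For an absolutely continuous $u$ one has $\operatorname{Var}(u\chi_{[c,d)})\le2|u(c)|+2\int_c^d|u'|$. Since $|x_i-\gamma(t_i)|<\delta r_i$ and $|\xi_i-\xi|<2\delta$, we obtain

$$\operatorname{Var}w\le2\delta^2r+2\sum_i\Big(3\delta r_i+\int_{I_i}|\gamma'-\xi|\,dt\Big)\le6\delta r+4\delta^2r\le10\delta r.\qquad\square$$

*Proof of Theorem 3.1.* Let $S$ be analytic with $S\notin\mathcal J$. We must show that $S$ is not invisible. Write $S=\psi(\mathbb N^{\mathbb N})$ with $\psi$ continuous. For a finite sequence $s$ of natural numbers, let $S_s$ be the image of the infinite sequences that begin with $s$. Thus $S_\emptyset=S$ and $S_s=\bigcup_nS_{(s,n)}$. Put $\delta_k=2^{-k-3}$ for $k\ge0$.

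By Lemma 3.3 there is a segment $y_0$ on an interval $[0,r)$ that is $\delta_0$-adapted to $S$. We construct functions $y_k$ on $[0,r)$ and finite families of disjoint intervals, each labelled by some $s\in\mathbb N^k$. On an interval with label $s$, the function $y_k$ is a segment $\delta_k$-adapted to $S_s$.

To pass from $k$ to $k+1$, apply Lemma 3.4 on each of these intervals with $\delta=\delta_k$ and $\delta'=\delta_{k+1}$. Add all the resulting functions $w$ to $y_k$, and give each new interval the appropriate label $(s,n)$. If $T_k$ is the union of the intervals of the $k$-th family, then

$$T_{k+1}\subset T_k,\qquad|T_k\setminus T_{k+1}|\le2\delta_kr,\qquad\operatorname{Var}(y_{k+1}-y_k)\le10\delta_kr.$$

Hence $T=\bigcap_kT_k$ has measure at least $r/2$, and $y_k$ converges uniformly to a function $y$ of bounded variation. Moreover $\int_0^r|y'-y_k'|\,dt\le20\delta_kr$. These bounds are summable, so $y_k'\to y'$ a.e.

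Let $t\in T$ be a point of this convergence that is not an end point of any of the intervals. The labels of the intervals containing $t$ are the initial parts of a single sequence $\alpha\in\mathbb N^{\mathbb N}$. Let $(x_k,\xi_k)$ be the initial point and the velocity of the $k$-th segment. It belongs to $S_{(\alpha_1,\dots,\alpha_k)}$, so $(x_k,\xi_k)\to\psi(\alpha)$ by continuity. Also $y_k'(t)=\xi_k$ and $|y_k(t)-x_k|\le\delta_k|\xi_k|$. Therefore $(y(t),y'(t))=\psi(\alpha)\in S$.

This holds for a.e. $t\in T$. By Lemma 2.2, $S$ is not invisible. $\square$

**Corollary 3.5.** *Two integrands satisfying (H) have the same integral along every curve if and only if they coincide on a tangent field.*

*Proof.* If the integrals agree, differentiation along $C^1$ curves and Lemma 2.2 show that the Borel set where the integrands differ is invisible. Now apply Theorem 3.1. The converse is clear. $\square$

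## 4. RELAXATION

For $y\in AC([a,b],\mathbb R^N)$ let

$$\overline F(y)=\inf\Big\{\liminf_{n\to\infty}F(y_n):\ y_n\in AC([a,b],\mathbb R^N),\ y_n\to y\text{ uniformly}\Big\}.$$

**Theorem 4.1.** *Assume (H). There are a tangent field $W$ and an integrand $\Lambda$ satisfying (H), both depending only on $L$, with the following properties.*

i) *$\Lambda(x,\cdot)$ is convex for every $x\in\mathbb R^N$, and $\Lambda\le L^W\le L$ on $W$.*

ii) *For every interval $[a,b]$ and every $y\in AC([a,b],\mathbb R^N)$,*

$$\overline F(y)=\int_a^b\Lambda(y(t),y'(t))\,dt.$$

*There are Lipschitz curves $z_n$, with the same end points as $y$, such that $z_n\to y$ uniformly and $F(z_n)\to\overline F(y)$.*

iii) *For all boundary data in $(P)$,*

$$\inf F=\inf F^W=\inf\overline F.$$

*The same conclusions hold for every tangent field contained in $W$.*

We construct $\Lambda$ as a supremum of derivatives of Lipschitz value functions. Theorem 3.1 is used twice: first to make these derivatives affine in $\xi$, and then to place them below $L$ at every point of a tangent field.

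For a Lipschitz function $u$ on $\mathbb R\times\mathbb R^N$, write

$$\partial u(t,x;\xi)=\lim_{h\to0}\frac{u(t+h,x+h\xi)-u(t,x)}h$$

when the limit exists.

**Lemma 4.2.** *Given countably many Lipschitz functions on $\mathbb R\times\mathbb R^N$, there is a tangent field $W$ in $\mathbb R^N$ with the following property. For each of these functions $u$, every $x$, all $\xi_1,\xi_2\in W(x)$ and every $\lambda\in\mathbb R$, the identity*

$$\partial u(t,x;\lambda\xi_1+(1-\lambda)\xi_2)=\lambda\,\partial u(t,x;\xi_1)+(1-\lambda)\,\partial u(t,x;\xi_2)$$

*holds for a.e. $t$, and the three derivatives exist.*

*Proof.* By Proposition 2.3 it suffices to treat one function $u$. Denote by $u'(P;v)$ its two-sided derivative at $P\in\mathbb R^{N+1}$ in the direction $v$. Consider the Borel set

$$S=\big\{\big((P,u(P)),(v,\tau)\big):\ u'(P;v)\text{ does not exist or differs from }\tau\big\}\subset\mathbb R^{N+2}\times\mathbb R^{N+2}.$$

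Let $(\gamma,w)$ be a curve in $\mathbb R^{N+1}\times\mathbb R$. Almost everywhere on $\{w=u\circ\gamma\}$ we have $w'=(u\circ\gamma)'=u'(\gamma;\gamma')$, the last equality because $u$ is Lipschitz. Thus $S$ is invisible, and by Theorem 3.1 it is disjoint from a tangent field $\widetilde V$ in $\mathbb R^{N+2}$.

The subspace $\widetilde V(P,u(P))$ is therefore the graph of $u'(P;\cdot)$ over a subspace $V(P)\subset\mathbb R^{N+1}$. In particular, $u'(P;\cdot)$ is linear on $V(P)$. The set $V$ is Borel: it consists of the $(P,v)$ such that $u'(P;v)$ exists and $(v,u'(P;v))\in\widetilde V(P,u(P))$. Testing $\widetilde V$ on the curves $(\gamma,u\circ\gamma)$ shows that $V$ is a tangent field in $\mathbb R^{N+1}$.

Define

$$W(x)=\{\xi:\ (1,\xi)\in V(t,x)\text{ for a.e. }t\in\mathbb R\}.$$

By Fubini's theorem, $W$ is Borel. Each section is closed under affine combinations, and it contains $0$, as one sees from the curves $t\mapsto(t,x)$. So it is a linear subspace, and the required identity holds.

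Finally, let $y$ be a curve. For every $s$ we have $(1,y'(t))\in V(t+s,y(t))$ for a.e. $t$. By Fubini's theorem, $y'(t)\in W(y(t))$ for a.e. $t$. $\square$

*Proof of Theorem 4.1. Step 1: value functions.* Give $\mathbb R\times\mathbb R^N$ the norm $\|(t,x)\|=|t|+|x|$. Let $O$ be an open ball of $\mathbb R^N$ with rational centre and radius.

A *chain in $O$* from $P\in\mathbb R\times\mathbb R^N$ to $Q\in\mathbb R\times\mathbb R^N$ is a finite, possibly empty, list of Lipschitz curves $z_l:[\alpha_l,\beta_l]\to O$, $1\le l\le\nu$. No order is imposed on the intervals. The *action* of the chain is $\sum_l\int_{\alpha_l}^{\beta_l}L(z_l,z_l')\,dt$. Its *gap* is $\sum_{l=0}^\nu\|P_{l+1}-Q_l\|$, where

$$P_l=(\alpha_l,z_l(\alpha_l)),\qquad Q_l=(\beta_l,z_l(\beta_l)),\qquad Q_0=P,\qquad P_{\nu+1}=Q.$$

For an integer $k\ge1$, let $d_{O,k}(P,Q)$ be the infimum over all chains of the action plus $k$ times the gap. This function satisfies the triangle inequality and $0\le d_{O,k}(P,Q)\le k\|P-Q\|$. It is invariant under translations in time, because $L$ is autonomous.

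Fix a dense sequence $(P^j)$ in $\mathbb R\times\mathbb R^N$. The functions $u_{O,k,j}=d_{O,k}(P^j,\cdot)$ are Lipschitz, and

$$d_{O,k}(P,Q)=\sup_j\big(u_{O,k,j}(Q)-u_{O,k,j}(P)\big).\tag{4.1}$$

Let $W$ be given by Lemma 4.2 for this countable family. For $(x,\xi)\in W$ put

$$\Lambda_0(x,\xi)=\max\Big\{0,\ \sup_{O\ni x}\ \sup_{k,j}\ \operatorname*{ess\,sup}_{t\in\mathbb R}\ \partial u_{O,k,j}(t,x;\xi)\Big\}.$$

This is a Borel function by Fubini's theorem. By Lemma 4.2, $\Lambda_0(x,\cdot)$ is convex on $W(x)$ for every $x$.

*Step 2: two inequalities along a curve.* For a curve $y$, abbreviate $d^y_{O,k}(\alpha,\beta)=d_{O,k}((\alpha,y(\alpha)),(\beta,y(\beta)))$. Let $t$ be an interior point where $y'(t)$ exists and belongs to $W(y(t))$. For every $s$, (4.1) and invariance in time give

$$u_{O,k,j}(t+s+h,y(t+h))-u_{O,k,j}(t+s,y(t))\le d^y_{O,k}(t,t+h).$$

Dividing by $h>0$ and letting $h\to0$, we find

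$$\Lambda_0(y(t),y'(t))\le\sup_{O\ni y(t)}\ \sup_k\ \liminf_{h\to0^+}\frac{d^y_{O,k}(t,t+h)}h.\tag{4.2}$$

In the other direction,

$$d^y_{O,k}(\alpha,\beta)\le\int_\alpha^\beta\Lambda_0(y,y')\,dt\qquad\text{if }y([\alpha,\beta])\subset O.\tag{4.3}$$

Indeed, for a.e. $t\in[\alpha,\beta]$, the inequalities

$$\partial u_{O,k,j}(t+s,y(t);y'(t))\le\Lambda_0(y(t),y'(t))\qquad\text{for all }j$$

hold for a.e. $s$. By Fubini's theorem there is one $s$ for which they hold for a.e. $t$. The left side is the derivative of the absolutely continuous function $t\mapsto u_{O,k,j}(t+s,y(t))$. Integrating and using (4.1) and invariance in time gives (4.3).

*Step 3: the integrand.* Let $y$ be a $C^1$ curve with $y(t)\in O$. A chain with one element shows that $d^y_{O,k}(t,t+h)\le\int_t^{t+h}L(y,y')$ for small $h>0$. By (4.2), $\Lambda_0(y,y')\le L(y,y')$ a.e.

The Borel set $\{(x,\xi)\in W:\Lambda_0(x,\xi)>L(x,\xi)\}$ is thus invisible. By Theorem 3.1 we may replace $W$ by a smaller tangent field on which $\Lambda_0\le L$ everywhere. With $\pi_x$ the projection onto the new $W(x)$, set

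$$\Lambda(x,\xi)=\Lambda_0(x,\pi_x\xi).$$

This function is Borel by Proposition 2.3 and convex in $\xi$ for every $x$. It satisfies $0\le\Lambda(x,\xi)\le L(x,\pi_x\xi)$, so (H) holds. On $W(x)$ it is a convex minorant of $L(x,\cdot)$, which proves i). Along every curve, $\Lambda(y,y')=\Lambda_0(y,y')$ a.e.

*Step 4: the lower bound.* Let $y_n\to y$ uniformly, and suppose that $F(y_n)$ has a finite limit. Along a subsequence, the measures $\mu_n=L(y_n,y_n')\,dt$ converge weakly to a measure $\mu$ on $[a,b]$.

If $y([\alpha,\beta])\subset O$, then (4.3) and i) give $d^{y_n}_{O,k}(\alpha,\beta)\le\mu_n([\alpha,\beta])$ for large $n$. Hence $d^y_{O,k}(\alpha,\beta)\le\mu([\alpha,\beta])$. By (4.2), $\Lambda(y,y')$ is a.e. bounded by the density of the absolutely continuous part of $\mu$. Therefore

$$\int_a^b\Lambda(y,y')\,dt\le\mu([a,b])=\lim_nF(y_n).$$

This proves that $\int_a^b\Lambda(y,y')\,dt\le\overline F(y)$.

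*Step 5: the upper bound.* Put $m=\int_a^b\Lambda(y,y')\,dt$. If $m=+\infty$, Step 4 shows that polygonal interpolations of $y$ give the required sequence. So assume that $m<+\infty$.

Let $R=(b-a)^{-1}\int_a^b|y'|\,dt$. Let $M$ bound $L(x,\xi)$ for $\operatorname{dist}(x,y([a,b]))\le1$ and $|\xi|\le2R+1$. Fix $\varepsilon\in(0,1)$. Choose a partition $a=t_0<\dots<t_n=b$, of mesh less than $\varepsilon$, such that each $y([t_{i-1},t_i])$ lies in a rational ball $O_i$ of diameter less than $\varepsilon$. For at least one index $q$,

$$|y(t_q)-y(t_{q-1})|\le R\,(t_q-t_{q-1}).$$

We reserve this interval for correcting the total time.

Fix $k$. By (4.3), for $i\ne q$ we can choose chains in $O_i$ from $(t_{i-1},y(t_{i-1}))$ to $(t_i,y(t_i))$, with actions $a_i$ and gaps $J_i$, such that

$$\sum_{i\ne q}(a_i+kJ_i)\le m+\varepsilon.$$

In particular $\sum_{i\ne q}J_i\le(m+1)/k$.

We turn the $i$-th chain into a Lipschitz curve in $O_i$ from $y(t_{i-1})$ to $y(t_i)$. Run through its elements in order, translating them in time, and cross each spatial gap by a straight segment of unit speed. The action of this curve is at most $a_i+MJ_i$, and its duration $\tau_i$ satisfies $|\tau_i-(t_i-t_{i-1})|\le J_i$.

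Join $y(t_{q-1})$ to $y(t_q)$ by a straight segment of duration $\tau_q=b-a-\sum_{i\ne q}\tau_i$. As $k\to\infty$, we have $\tau_q\to t_q-t_{q-1}$. For large $k$, therefore, $0<\tau_q<\varepsilon$ and the speed is at most $2R$.

Concatenation gives a Lipschitz curve $z$ on $[a,b]$ with the end points of $y$, and

$$F(z)\le m+\varepsilon+\frac{M(m+1)}k+M\varepsilon.$$

The $i$-th piece of $z$ lies in $O_i$, and the ends of its time interval tend to $t_{i-1}$ and $t_i$ as $k\to\infty$. Since $y^{-1}(O_i)$ is a neighbourhood of $[t_{i-1},t_i]$ in $[a,b]$, we have $|z-y|<\varepsilon$ for large $k$. As $M$ does not depend on $\varepsilon$, this proves ii).

By i) and ii), $\overline F\le F^W\le F$. The approximations in ii) keep the end points, so $\inf F\le\inf\overline F$, and iii) follows. Finally, $\Lambda(x,\cdot)$ remains a convex minorant of $L(x,\cdot)$ on any smaller tangent field, which gives the last assertion. $\square$

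By Corollary 3.5, $\Lambda$ is unique up to changes outside a tangent field. We also obtain a pointwise form of Tonelli's necessary condition for semicontinuity.

**Corollary 4.3.** *Assume (H), and suppose that $F$ is lower semicontinuous for uniform convergence on every interval. Then there is a tangent field $W$ such that $L(x,\cdot)$ is convex on $W(x)$ for every $x$.*

*Proof.* Here $F=\overline F$. Apply Corollary 3.5 to $L$ and $\Lambda$. $\square$

**Remark 4.4.** Assume (H).

i) Convexification along lines through the origin never changes the infimum. Let $\widehat L(x,\xi)$ be the value at $\xi$ of the convex envelope of the restriction of $L(x,\cdot)$ to the span of $\xi$. Then $L^W\le\widehat L\le L$ on $W$, so $\widehat L$ gives the same infimum as $L$. For $N=1$, this means replacing $L$ by $L^{**}$ when $\xi\ne0$ and keeping $L(x,0)$. In Example 3.7 of [14] it yields the correct value $1$, whereas $\inf F^{**}=0$.

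ii) For non-negative $L$ we recover [14, Th. 3.6], without its growth assumption. If $L$ is continuous in $x$, then $L^{**}$ is upper semicontinuous in $x$. Let $y$ be a $C^1$ curve. By Fubini's theorem there are vectors $c_n\to0$ such that $y+c_n$ spends zero time in $Z_W$. By Fatou's lemma,
$$\overline F(y)\le\liminf_n\overline F(y+c_n)\le\limsup_nF^{**}(y+c_n)\le F^{**}(y).$$
Since the interval is arbitrary, $\Lambda\le L^{**}$ a.e. along $C^1$ curves, and hence along all curves by Lemma 2.2. Thus $\inf F=\inf F^{**}$.

The next example shows that the field in Theorem 4.1 may have to be as small as any prescribed tangent field.

**Example 4.5.** Let $W_0$ be a tangent field and $L(x,\xi)=|\xi|^2+\chi_{W_0}(x,\xi)$. Then $F(y)=b-a+\int_a^b|y'|^2\,dt$ for every curve.

Let $W$ be a tangent field, and suppose that there is a vector $\xi\in W(x)\setminus W_0(x)$ at some point $x$. Writing $0$ as the midpoint of $\pm s\xi$ and letting $s\to0$ gives $L^W(x,0)=0$. For $A=B=x$ we get $\inf F^W=0<b-a=\inf F$. Hence Theorem 4.1 iii) holds for this $L$ only if $W(x)\subset W_0(x)$ at every point.

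## 5. LIPSCHITZ REGULARITY OF THE MINIMIZERS OF $(P)$

We recall Cellina's condition [8], in the form used in [14].

**Growth assumption (GA).** There is a selection $p(x,\xi)\in\partial L^{**}(x,\xi)$ such that $p(x,\xi)\cdot\xi-L^{**}(x,\xi)\to+\infty$ as $|\xi|\to\infty$, uniformly for $x$ in compact sets.

For Borel integrands, Lipschitz regularity is known under superlinearity [10], and under growth conditions on the radial sections of $L$ [15]. Condition (GA) concerns the full bipolar instead. The following result locates the singularities that it allows. Its proof combines Theorem 4.1 with a change of time, as in [4, 10].

**Theorem 5.1.** *Assume (H) and (GA). There is a null set $Z\subset\mathbb R^N$, depending only on $L$, such that for every minimizer $y$ of $(P)$ the derivative $y'$ is essentially bounded on $\{t:y(t)\notin Z\}$. In particular, $y$ is Lipschitz if it spends zero time in $Z$, or if $N=1$.*

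*Proof.* Take $W$ from Theorem 4.1 and put $Z=Z_W$. Since $F^W(y)\le F(y)=\inf F^W<+\infty$, the curve $y$ minimizes $F^W$.

Choose $R$ such that $\{|y'|\le R\}$ has positive measure. Let $M$ bound $L(x,\xi)$ for $x\in y([a,b])$ and $|\xi|\le2R$. The subgradient inequality at $\xi/2$ gives

$$2L^{**}(x,\xi/2)-L^{**}(x,\xi)\le L^{**}(x,\xi/2)-p(x,\xi/2)\cdot\xi/2.$$

By (GA) there is $R'>R$ such that the right side is at most $-M-1$ whenever $x\in y([a,b])$ and $|\xi|>R'$.

Suppose that $\{t:y(t)\notin Z,\ |y'(t)|>R'\}$ has positive measure. Choose a subset $E$ of it and a subset $E'$ of $\{|y'|\le R\}$ with $|E'|=2|E|>0$. Let $w=2$ on $E$, $w=1/2$ on $E'$ and $w=1$ elsewhere. The map $\varphi(t)=a+\int_a^tw$ is a bi-Lipschitz bijection of $[a,b]$, so $z=y\circ\varphi^{-1}$ is admissible.

We have $F^W(z)=\int_a^bw\,L^W(y,y'/w)\,dt$, and $L^W(y(t),\cdot)=L^{**}(y(t),\cdot)$ for $t\in E$. Therefore

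$$F^W(z)-F^W(y)\le-(M+1)|E|+\tfrac M2|E'|=-|E|<0,$$

a contradiction.

If $N=1$, then $W(x)=\{0\}$ on $Z$, so $y'=0$ a.e. on $y^{-1}(Z)$. $\square$

The last example shows that continuity in $x$ cannot be weakened to lower semicontinuity in [14, Th. 4.3].

**Example 5.2.** Let $N=2$. Put $h(\xi)=|\xi|-\log(1+|\xi|)$, which is convex and $1$-Lipschitz, and $\theta(s)=\max\{0,1-|s|\}$. Define

$$L(x,\xi)=\begin{cases}2h(\xi)+3&\text{if }x_2\ne0,\\[2pt](1-\theta(\xi_2))\,h(\xi)+\theta(\xi_2)\big(|\xi|+\min\{1,|2x_1\xi_1-1|\}\big)&\text{if }x_2=0.\end{cases}$$

The first expression is at least $|\xi|+2$, and the second lies between $h(\xi)$ and $|\xi|+1$. Hence $L$ satisfies (H), is lower semicontinuous, and is continuous in $\xi$.

If $x_2=0$, then $L=h$ for $|\xi_2|\ge1$. A vector with $|\xi_2|<1$ is the midpoint of $\xi\pm(0,2)$, so $h\le L^{**}(x,\cdot)\le h+2$. If $x_2\ne0$, then $L^{**}=2h+3$. In both cases every $p\in\partial L^{**}(x,\xi)$ satisfies

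$$p\cdot\xi-L^{**}(x,\xi)\ge L^{**}(x,\xi)-2L^{**}(x,\xi/2)\ge\log\frac{(1+|\xi|/2)^2}{1+|\xi|}-4.$$

Thus (GA) holds.

Take $[a,b]=[0,1]$, $A=(0,0)$ and $B=(1,0)$. Since $y_2'=0$ a.e. on $\{y_2=0\}$, every admissible curve satisfies

$$F(y)\ge\int_0^1|y'|\,dt+2\,|\{y_2\ne0\}|+\int_{\{y_2=0\}}\min\{1,|(y_1^2)'-1|\}\,dt\ge1.$$

Equality forces $y_2\equiv0$ and $y_1^2(t)=t$, and it holds for $y(t)=(\sqrt t,0)$. This curve is therefore the unique minimizer of $(P)$, and it is not Lipschitz. By the results of [10], or of [4] in the convex case, no such example exists under superlinear growth. The infimum is nevertheless approached by Lipschitz curves, in accordance with Theorem 4.1 ii) and with [5].
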